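\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\D}{\mathbb{D}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{A preconditioner with arbitrarily tight eigenvalue clustering for Poisson control problems on planar and Cartesian meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We construct a preconditioner for the saddle-point system of order $3m$ given by the ${\bf Q}_1$ discretization of the distributed Poisson control problem. For any prescribed $0<\eps\le 1/10$, all eigenvalues of the preconditioned matrix lie within $\eps$ of $1$, for every regularization parameter $\beta$. On a shape-regular quasi-uniform mesh of a Lipschitz polygon, one application takes $O(m\log\log(1/\eps))$ operations. The set-up takes an expected $O(m\log^{\omega-2}(1/\eps))$ operations, where $\omega\in(2,3]$ is any attainable exponent of matrix multiplication. On a uniform dyadic mesh of a Lipschitz union of lattice cubes, in two or three dimensions, both costs are $O(m\log\log(1/\eps))$, provided that $\log(1/\eps)=O(h^{-1/3})$ for the mesh size $h$. The constants do not depend on $h$, $\beta$ or $\eps$. The corresponding bound for multigrid methods is $O(m\log(1/\eps))$. All counts are asymptotic and refer to exact arithmetic.

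\section{Introduction}\label{Sec1}

We study the distributed control problem
\begin{align}
\min_{u,f}\quad&\frac12\|u-u_*\|_{L^2(\Omega)}^2+\beta\|f\|_{L^2(\Omega)}^2,\label{Prob1}\\
\text{s.t.}\quad&-\Delta u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega_1,\qquad \frac{\partial u}{\partial n}=g\ \text{ on }\partial\Omega_2,\label{Prob2}
\end{align}
with a given target $u_*$ and a parameter $\beta>0$. The domain $\Omega\subset\mathbb{R}^d$, $d\in\{2,3\}$, is a bounded connected Lipschitz polygon or polyhedron. The set $\partial\Omega_1$ is a nonempty finite union of closed boundary segments or faces, resolved by the mesh, and $\partial\Omega_2$ is the rest of the boundary. If \eqref{Prob1}--\eqref{Prob2} is discretized by ${\bf Q}_1$ elements as in \cite{Rees}, the optimality conditions read
\begin{equation}\label{MainSys}
\cA{\bf x}=
\begin{pmatrix}2\beta M&0&-M\\0&M&K\\-M&K&0\end{pmatrix}
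\begin{pmatrix}{\bf f}\\{\bf u}\\\lambda\end{pmatrix}
=\begin{pmatrix}0\\{\bf b}\\{\bf d}\end{pmatrix}.
\end{equation}
The mass matrix $M$ and the stiffness matrix $K$ are symmetric positive definite (SPD) of order $m$. Throughout the paper we put
\[
\alpha=(2\beta)^{-1/2},\qquad G=K+\ii\alpha M,\qquad H=K+\alpha M .
\]

Mirchi and Salkuyeh in \cite{MS} introduced the preconditioner
\[
\cP_{MS}=\begin{pmatrix}0&K&0\\0&M&K\\-M&K&0\end{pmatrix}.
\]
They proved that $2m$ eigenvalues of $\cP_{MS}^{-1}\cA$ equal $1$ and that, on quasi-uniform planar meshes, the others lie in an interval
\begin{equation}\label{MSbound}
[\,2\beta+ch^4,\ 2\beta+C\,].
\end{equation}
The left end approaches zero with $\beta$ and $h$. This dependence is avoided by the Schur complement approximation of Pearson and Wathen \cite{PW}, whose block triangular form is
\[
\cP_{PW}=\begin{pmatrix}2\beta M&0&0\\0&M&0\\-M&K&-HM^{-1}H\end{pmatrix}.
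\]
It places the spectrum in $[\frac12,1]$. Axelsson et al.\ in \cite{AFN} obtained the same interval by eliminating the control and preconditioning the resulting two-by-two block system with
\[
\cP_{PRESB}=\begin{pmatrix}\alpha M&-K\\K&\alpha M+2K\end{pmatrix}.
\]
Choi et al.\ in \cite{Choi} observed that the Schur complement factors exactly over the complex numbers. Exact solves with $G$ and $M$ therefore give the single eigenvalue $1$.

Since the spectrum can be made a single point, an eigenvalue bound has to be judged together with its cost. Let $\omega\in(2,3]$ be such that two matrices of order $k$ can be multiplied in $O(k^\omega)$ operations. One may take $\omega=3$, $\omega=2.81$ \cite{Strassen} or $\omega=2.38$ \cite{CW}. In the plane, exact solution of the sub-systems by nested dissection takes $O(m^{\omega/2})$ operations for the factorization and $O(m\log m)$ for each application \cite{George,LRT}. Alternatively, the parameter-robust preconditioners of Sch\"oberl and Zulehner \cite{SZ,Zulehner} can be realized by multigrid. Iterating them brings the spectrum within $\eps$ of $1$ in $O(m\log(1/\eps))$ operations. As far as we know, these are the best proved bounds for \eqref{MainSys} on general meshes. Faster solvers exist for separable problems on rectangles \cite{BR,Swarz}.

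A third approach is nested dissection with low-rank compression, developed by Xia et al.\ \cite{Xia}, Ho and Ying \cite{HY} and Cambier et al.\ \cite{spaND}. The operation counts in those papers rest on assumptions about the ranks met during the elimination. If one assumes ranks of order $\log(1/\eps)$, they suggest an application cost of the size proved below.

In this paper we replace \eqref{MSbound} and $[\frac12,1]$ by a cluster of arbitrary radius $\eps$ about $1$, uniformly in $h$ and $\beta$, at a cost of $O(m\log\log(1/\eps))$ per application. We do so on quasi-uniform planar meshes, which is the setting of \eqref{MSbound}. We also do so on uniform Cartesian meshes in two and three dimensions when $\log(1/\eps)=O(h^{-1/3})$. Even with the set-up included, the cost per unknown is of lower order than $\log(1/\eps)$. In the planar case this last statement concerns the expected cost and needs $\omega<3$. A variant with two exact mass matrix solves keeps the spectral structure found in \cite{MS}: it has $2m$ unit eigenvalues, and the others are real and lie in $[1-\eps,1]$.

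Section \ref{Sec2} defines the preconditioner and states the main result, Theorem \ref{Main}. Section \ref{Sec3} constructs the approximate inverses on which it rests. Section \ref{Sec4} compares the costs with those of earlier methods, and Section \ref{Sec5} concludes.

\section{The new preconditioner}\label{Sec2}

For an SPD matrix $X$, the symbol $\|\cdot\|_X$ denotes the norm $(v^*Xv)^{1/2}$ and the matrix norm that it induces. Without a subscript we mean $X=I$. Real and imaginary parts of matrices are taken entrywise, so the real part of a complex symmetric matrix is also its Hermitian part.

Let $0<\eps<1$, and let $B_0,B_1,B_2$ be real symmetric matrices such that, with $B=B_1+\ii B_2$,
\begin{equation}\label{Pair}
\|I-BG\|_H\le\eps,\qquad \|I-B_0M\|_M\le\eps .
\end{equation}
We define the preconditioner $\cP_\eps$ as the inverse of the real symmetric matrix
\begin{equation}\label{DefB}
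\cB=\begin{pmatrix}
\alpha^2B_0+\alpha^3B_2&\alpha^2B_1&\alpha B_2\\
\alpha^2B_1&-\alpha B_2&B_1\\
\alpha B_2&B_1&\alpha^{-1}B_2
\end{pmatrix}.
\end{equation}
Errors are measured in the norm
\[
\|(f;u;\lambda)\|_*^2=\|u\|_H^2+\alpha^2\|\lambda\|_H^2+\alpha^3\|2\beta f-\lambda\|_M^2 .
\]
Up to a factor $3$, this expression equals the block diagonal form $\alpha^{-1}\|f\|_M^2+\|u\|_H^2+\alpha^2\|\lambda\|_H^2$, which is the usual parameter-dependent choice for this problem \cite{SZ}.

\begin{lem}\label{LemNonsing}
If \eqref{Pair} holds, then $\|I-\cB\cA\|_*\le\eps$. In particular, $\cB$ is nonsingular.
\end{lem}
\begin{proof}
Define the real-linear bijection $\Phi:\mathbb{R}^{3m}\to\mathbb{C}^m\times\mathbb{R}^m$ by
\[
\Phi(f;u;\lambda)=(u+\ii\alpha\lambda,\ 2\beta f-\lambda).
\]
Let $\Phi{\bf x}=(z,y)$ and $\cA{\bf x}=r=(r_1;r_2;r_3)$. From \eqref{MainSys} and $2\beta\alpha^2=1$ we get
\[
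Gz=r_3+\alpha^2r_1+\ii\alpha r_2,\qquad My=r_1 .
\]
From \eqref{DefB} we get $\Phi(\cB r)=\big(B(r_3+\alpha^2r_1+\ii\alpha r_2),\,B_0r_1\big)$. Hence
\begin{equation}\label{Similar}
\Phi(\cB\cA{\bf x})=(BGz,\ B_0My).
\end{equation}
Since $\|{\bf x}\|_*^2=\|z\|_H^2+\alpha^3\|y\|_M^2$, the claim follows from \eqref{Pair}.
\end{proof}

If exact solves with $M$ are acceptable, as they are for $\cP_{MS}$, one can also use
\[
\cQ_\eps=\begin{pmatrix}2\beta M&0&-M\\0&\widehat S&0\\-M&K&0\end{pmatrix},\qquad
\widehat S^{-1}=\frac{\alpha^2}{(1+\eps/4)^2}\,(B_1MB_1+B_2MB_2).
\]
This has the block pattern of the preconditioner $\cP_3$ of Ke and Ma \cite{KeMa}, with a different middle block.

\begin{thm}\label{ThmSpec}
{\rm(a)} If \eqref{Pair} holds, the eigenvalues of $\cP_\eps^{-1}\cA$ are those of $B_0M$, of $BG$ and of $\overline{BG}$. Each of them satisfies $|\mu-1|\le\eps$.

{\rm(b)} If $\|I-BG\|_M\le\eps/4$, then $\widehat S$ is well defined and SPD, and $\cQ_\eps$ is nonsingular. The matrix $\cQ_\eps^{-1}\cA$ has the eigenvalue $1$ with geometric multiplicity at least $2m$. Its remaining $m$ eigenvalues $\mu$ are real and lie in $[1-\eps,1]$. They have the eigenvectors
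\begin{equation}\label{Eigvec}
(M^{-1}Ku;\ u;\ 2\beta M^{-1}Ku),
\end{equation}
where $u\ne0$, $Su=\mu\widehat Su$ and $S=M+2\beta KM^{-1}K$.
\end{thm}
\begin{proof}
Part (a) follows from \eqref{Similar} and \eqref{Pair}.

For (b), we use the factorization $S=\alpha^{-2}GM^{-1}G^*$ of \cite{Choi}. For real $v\neq0$ it gives
\[
\frac{v^T\widehat S^{-1}v}{v^TS^{-1}v}=\frac{\|BG\,G^{-1}v\|_M^2}{(1+\eps/4)^2\|G^{-1}v\|_M^2}
\in\Big[\Big(\frac{1-\eps/4}{1+\eps/4}\Big)^2,\,1\Big]\subset[1-\eps,1].
\]
Thus $\widehat S$ is SPD and the spectrum of $\widehat S^{-1}S$ lies in $[1-\eps,1]$. A system with $\cQ_\eps$ is solved uniquely by using its second, third and first block rows in turn.

The matrix $\cA-\cQ_\eps$ vanishes outside its second block row. Hence the range of $\cQ_\eps^{-1}\cA-I$ lies in the common kernel of the first and third block rows of $\cQ_\eps$. This kernel is the $m$-dimensional space of all vectors of the form \eqref{Eigvec}. On it, $\cA{\bf x}=(0;Su;0)$ and $\cQ_\eps{\bf x}=(0;\widehat Su;0)$. So $\cQ_\eps^{-1}\cA-I$ has rank at most $m$, and the characteristic polynomial of $\cQ_\eps^{-1}\cA$ is $(t-1)^{2m}\det(tI-\widehat S^{-1}S)$.
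\end{proof}

The main task is to satisfy \eqref{Pair} cheaply. We treat an unstructured case and a structured case.
\begin{itemize}
\item[(U)] $d=2$, and the mesh is a conforming, shape-regular, quasi-uniform subdivision into convex quadrilaterals of maximal diameter $h$.
\item[(S)] $d\in\{2,3\}$, $\overline\Omega$ is a union of cubes of the integer lattice, and $\partial\Omega_1$ is a union of faces of these cubes. The mesh consists of cubes of side $h$, where $1/h$ is a power of two. The tolerance satisfies $\log(1/\eps)\le C_0h^{-1/3}$ for a fixed $C_0$.
\end{itemize}
From now on, $c$, $C$ and the constants in $O(\cdot)$ and $\simeq$ depend only on $\Omega$, $\partial\Omega_1$, the shape-regularity and quasi-uniformity constants, $\omega$ and $C_0$. The algorithms may use these constants. We have $m\simeq h^{-d}$, and we need the following standard bounds.

\begin{thm}\label{ThmMK} {\rm(\cite{Elman})}
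In both cases, $ch^dI\preceq M\preceq Ch^dI$ and $ch^dI\preceq K\preceq Ch^{d-2}I$.
\end{thm}

We count exact arithmetic operations, comparisons and square roots. Locating a node in a uniform grid counts as one operation. In case (U), so does drawing a standard normal number.

\begin{thm}\label{Main}
Let $\beta>0$ and $0<\eps\le1/10$, and assume {\rm(U)} or {\rm(S)}. A preconditioner $\cP_\eps$ with the following properties can be constructed.
\begin{enumerate}
\item[\rm(i)] $\|I-\cP_\eps^{-1}\cA\|_*\le\eps$, and all $3m$ eigenvalues of $\cP_\eps^{-1}\cA$ satisfy $|\mu-1|\le\eps$.
\item[\rm(ii)] The storage, and the cost of applying $\cP_\eps^{-1}$ to a vector, are $O(m\log\log(1/\eps))$.
\item[\rm(iii)] In case {\rm(U)} the set-up is randomized and has expected cost $O(m\log^{\omega-2}(1/\eps))$. Its output always satisfies {\rm(i)} and {\rm(ii)}. In case {\rm(S)} the set-up is deterministic and costs $O(m\log\log(1/\eps))$.
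\end{enumerate}
One can also construct $\cQ_\eps$ so that $\cQ_\eps^{-1}\cA$ has $2m$ unit eigenvalues and $m$ real eigenvalues in $[1-\eps,1]$. Its costs are those in {\rm(ii)} and {\rm(iii)} with $m/\eps$ in place of $1/\eps$, plus the cost of two exact solves with $M$ per application.
\end{thm}
\begin{proof}
Theorem \ref{ThmPair} below provides $B$ and $B_0$ satisfying \eqref{Pair} at these costs. Lemma \ref{LemNonsing} and Theorem \ref{ThmSpec}(a) then give (i).

By Theorem \ref{ThmMK}, the ratio of the extreme eigenvalues of $M^{-1}H$ is at most $Ch^{-2}$ for every $\alpha$. Therefore $\|I-BG\|_M\le Ch^{-1}\|I-BG\|_H$. For $\cQ_\eps$ we use Theorem \ref{ThmPair} with tolerance $ch\eps$, enlarging $C_0$ in case (S), and apply Theorem \ref{ThmSpec}(b).
\end{proof}

Since (i) bounds a norm, no assumption on the eigenvectors is needed to deduce convergence. GMRES in the inner product of $\|\cdot\|_*$ reduces the preconditioned residual by at least the factor $\eps^k$ in $k$ steps. A single application of $\cP_\eps^{-1}$ already solves \eqref{MainSys}, for any right-hand side, with relative error at most $\eps$ in this norm.

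The vector $(f;u;\lambda)=\cP_\eps^{-1}(r_1;r_2;r_3)$ is obtained in three steps.
\begin{enumerate}
\item Compute $z=B(r_3+\alpha^2r_1+\ii\alpha r_2)$.
\item Put $u=\Re z$ and $\lambda=\alpha^{-1}\Im z$.
\item Put $f=\alpha^2(\lambda+B_0r_1)$.
\end{enumerate}

\section{Solving the sub-systems}\label{Sec3}

Up to scalar factors, $G$ and $M$ belong to the family of complex symmetric matrices
\begin{equation}\label{DefA}
A=(1-\ii)(1-\theta)h^{2-d}K+(1+\ii)\theta h^{-d}M,\qquad 0\le\theta\le1 .
\end{equation}
Put $A_0=\Re A$. Then $\|A\|\le C$ and $|w^*Av|\le\sqrt2\,\|w\|_{A_0}\|v\|_{A_0}$, uniformly in $\theta$. We first invert $A$ under the assumption
\begin{equation}\label{Cond}
A_0\succeq N^{-1}I,\qquad N=2^L\ge N_0,
\end{equation}
where $L$ is an integer and $N_0$ is a sufficiently large constant. We use freely that any fixed quantity of the form $CL^{k}$ is at most $N$. In Section \ref{Sec34} we reduce the general problem to \eqref{Cond} with $L=O(\log(1/\eps))$.

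The following fact about damped Richardson iteration is used three times. Let $Q$ be SPD, let $\gamma_1>0$, and suppose that
\[
\Re(v^*Xv)\ge \gamma_1\|v\|_{Q^{-1}}^2,\qquad |w^*Xv|\le \gamma_2\|w\|_{Q^{-1}}\|v\|_{Q^{-1}}
\]
for all $v,w$. Expanding the square gives
\begin{equation}\label{Rich}
\|I-\gamma_1\gamma_2^{-2}QX\|_{Q^{-1}}^2\le1-\gamma_1^2/\gamma_2^2 .
\end{equation}

\subsection{A rank estimate}

Low-rank approximation of inverse finite element matrices by Caccioppoli inequalities on nested layers is due to Bebendorf and Hackbusch \cite{BH}; see \cite{FMP} for a fully discrete version. We need a rank that is linear in the number of digits. For harmonic functions of elliptic operators, the corresponding rate was recently proved by Hauck, Ma and Peterseim \cite{HMP}, and we do not claim the rate as new. We prove the discrete version for \eqref{DefA} because it must be uniform in $\theta$. The use of determinants is borrowed from dimension counts for harmonic functions of polynomial growth \cite{CM,Li}. We write $\D(x,\rho)$ for an open disc.

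\begin{lem}\label{LemRank}
Assume {\rm(U)} and \eqref{Cond}. Let $\cI$ be the set of nodes in $\D(x,\rho)$ and $\cO$ the set of nodes outside $\D(x,2\rho)$. For every integer $p\ge1$, the block $(A^{-1})_{\cI\cO}$ is within spectral distance $CN2^{-p}$ of a matrix of rank at most $Cp$.
\end{lem}
\begin{proof}
We identify vectors with finite element functions. Let $U$ be the space of all $u=A^{-1}r$ with $r$ supported in $\cO$. Put $t=\rho/(p+1)$, and let $\gamma>0$ be a small constant, fixed below.

Suppose first that $\gamma t\le h$. Since $(Au)_\cI=0$ and $A_{\cI\cI}$ is nonsingular, $u_\cI$ is determined by the values of $u$ at the nodes in $\D(x,\rho+h)\setminus\D(x,\rho)$. There are $O(1+\rho/h)=O(p)$ such nodes, so the block itself has rank $O(p)$.

Now let $\gamma t>h$. Define
\[
\cE(u;Y)=\int_{Y\cap\Omega}\big((1-\theta)|\nabla u|^2+\theta h^{-2}|u|^2\big),\qquad
\cE_j(u)=\cE(u;\D(x,\rho+jt)),
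\]
for $0\le j\le p+1$. Fix $j\ge1$. Let $\eta$ be the radial function that equals $1$ up to radius $\rho+(j-\frac23)t$, vanishes beyond radius $\rho+(j-\frac13)t$, and is linear in between. Let $\cR$ be the union of the elements on whose vertices $\eta$ is not constant. Let $v$ be the nodal interpolant of $\eta u$. Then $v^*Au=0$ for $u\in U$.

On an element $T$ write $v=\eta_Tu+w_T$, where $\eta_T$ is the least vertex value of $\eta$. We have $w_T=0$ unless $T\subset\cR$. By scaling,
\[
\cE(w_T;T)^{1/2}\le C\max_T|w_T|\le Cht^{-1}\max_T|u|\le Ct^{-1}\|u\|_{L^2(T)} .
\]
Taking the real part of $v^*Au=0$ and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{Cacc}
\cE_{j-1}(u)\le\sum_T\eta_T\cE(u;T)\le Ct^{-1}\|u\|_{L^2(\cR)}\,\cE_j(u)^{1/2}.
\end{equation}
The same splitting gives
\begin{equation}\label{Cutoff}
\cE(v;\Omega)\le C\big(\cE_j(u)+t^{-2}\|u\|_{L^2(\cR)}^2\big).
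\end{equation}

Cover $\cR$ by the discs of radius $\gamma t$ centred at a maximal $\gamma t$-separated subset of $\cR$. There are at most $k=\lceil Cp/\gamma^2\rceil$ of them, and their fixed dilates have bounded overlap. For $y\in\overline\Omega$ and a function $u$ with mean zero on $\Omega\cap\D(y,s)$, we have
\[
\|u\|_{L^2(\Omega\cap\D(y,s))}\le Cs\|\nabla u\|_{L^2(\Omega\cap\D(y,Cs))}.
\]
This is the Poincar\'e inequality on an enclosing disc, half-disc or sector, or on $\Omega$ itself. The inverse inequality gives $\|\nabla u\|_{L^2(T)}^2\le C\cE(u;T)$ for all $\theta$. For small $\gamma$, every element meeting one of the dilated discs lies in $\D(x,\rho+jt)$.

Let $U_j\subset U$ be the subspace on which the means over all the discs vanish. Its codimension is at most $k$, and on it $\|u\|_{L^2(\cR)}\le C\gamma t\,\cE_j(u)^{1/2}$, with $C$ independent of $\gamma$. We fix $\gamma$ so small that \eqref{Cacc} and \eqref{Cutoff} give
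\begin{equation}\label{Layer}
\cE_{j-1}(u)\le\tfrac1{16}\cE_j(u),\qquad \cE(v;\Omega)\le C\cE_j(u)\qquad(u\in U_j).
\end{equation}

We claim that the Hermitian form $\cE_1-4^{-p}\cE_{p+1}$ is not positive definite on any subspace of $U$ of dimension $2k$. Suppose that it is, and restrict all forms to that subspace. Then $\cE_1\le\dots\le\cE_{p+1}$ are positive definite, and
\[
\det\cE_1>16^{-kp}\det\cE_{p+1}.
\]
For $2\le j\le p+1$, all eigenvalues of the pencil $(\cE_{j-1},\cE_j)$ are at most $1$. By \eqref{Layer} and the min--max principle, at least $k$ of them are at most $\frac1{16}$. Thus $\det\cE_{j-1}\le16^{-k}\det\cE_j$. Multiplying these $p$ inequalities gives a contradiction.

It follows that $\cE_1\le4^{-p}\cE_{p+1}$ on a subspace of codimension less than $2k$. Intersect it with $U_1$ and take $v$ for $j=1$, so that $v_\cI=u_\cI$. By \eqref{Cond} and \eqref{Layer},
\[
\|u_\cI\|^2\le N\cE(v;\Omega)\le CN4^{-p}\Re(u^*Au)\le CN^24^{-p}\|r\|^2 .
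\]
This holds for all $r$ in a subspace of codimension at most $3k$, which proves the lemma.
\end{proof}

\subsection{Planar meshes}

The elimination scheme in the next proof is that of \cite{HY,spaND}, adapted to complex symmetric matrices. The difficulty is that early truncations might destroy the low ranks needed later. To exclude this, we use that a truncation of size $\tau$ changes the Schur complement only by a term of order $\tau^2$. For SPD matrices this fact was exploited in \cite{Klock} to improve the accuracy.

\begin{thm}\label{ThmU}
Assume {\rm(U)} and \eqref{Cond}. A matrix $\widetilde B$ with $\|\widetilde B-A^{-1}\|\le N^{-1}$ can be set up at expected cost $O(mL^{\omega-2})$. Its storage and its application cost are $O(m\log L)$.
\end{thm}
\begin{proof}
Put $\Lambda=N^6$ and $\tau=\Lambda^{-12}$.

\medskip\noindent\emph{Step 1: the partition.}
Translate the domain so that $\overline\Omega\subset(R,3R)^2$, where $R$ is its diameter. At level $j\ge2$ put $w=2^jh$. Divide the real line into the short intervals $[iw-h,iw+h]$, $i\in\mathbb{Z}$, and the long open intervals between them. A product of two such intervals is called a \emph{group}. It is a \emph{cell}, an \emph{edge} or a \emph{vertex} according as two, one or none of its factors are long. A \emph{box} is a cell together with its eight neighbouring groups.

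Every group lies in one group of the next level, and every box of the next level is the union of four boxes. A cell meets only its own box. Two nodes of one element lie in a common box.

We use the levels $j=2,\dots,18L$, but stop earlier, after the first level at which $\overline\Omega$ lies in one cell, if there is one. Thus $w\le C$ at every level used, and $O(m4^{-j})$ boxes meet $\overline\Omega$.

\medskip\noindent\emph{Step 2: the rank of an edge.}
Let $e$ be an edge of level $j$, and let $e'$ be the union of all other edges and vertices. If $y$ lies on the axis of $e$ at distance $s$ from its nearer end, then $\D(y,s)$ does not meet $e'$. The part of $e$ at distance at least $Lh$ from both ends is covered by the discs $\D(y,s/2)$ with $s=Lh(5/4)^i$, $i\ge0$. Their number is $O(1+\log^+(2^j/L))$. The rest of $e$ contains $O(L)$ nodes.

Apply Lemma \ref{LemRank} with $p=146L$ to each disc, and keep the remaining $O(L)$ rows exactly. We find that $(A^{-1})_{ee'}$ is within $\tau^2=N^{-144}$ of a matrix of rank at most
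\[
k_j=\big\lceil C_1L\big(1+\log^+(2^j/L)\big)\big\rceil,
\]
for a constant $C_1\ge1$. Note that $k_j=O(L^2)$.

\medskip\noindent\emph{Step 3: the algorithm.}
We produce complex symmetric matrices $X_0=A,X_1,X_2,\dots$. The unknowns of $X_t$ correspond to the orthonormal columns of a real matrix $Z_t$, each column being supported in one group. We have $Z_0=I$, and $Z_t$ is used only in the analysis.

Every step applies a real orthogonal change of basis within the groups and then removes some unknowns. The matrix $Z_{t+1}$ consists of the retained rotated columns. In the new basis, with the removed unknowns first, we write
\begin{equation}\label{Split}
X_t=\begin{pmatrix}D+F&J+E\\J^T+E^T&X'\end{pmatrix},\qquad W=D^{-1}J,\qquad
X_{t+1}=\begin{pmatrix}-W\\I\end{pmatrix}^{\!T}X_t\begin{pmatrix}-W\\I\end{pmatrix}.
\end{equation}
Each level $j$ consists of two steps, so $t\le36L$.
\begin{itemize}
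\item[(a)] Remove all unknowns in cells, without rotation and with $E=F=0$. This is exact elimination.
\item[(b)] For each edge $e$ with more than $4k_j$ unknowns, let $(X_t)_{eo}$ be its coupling to all other unknowns, and put $\Xi=[\,\Re(X_t)_{eo},\ \Im(X_t)_{eo}\,]$. Multiply $\Xi$ by a standard Gaussian matrix with $4k_j$ columns, and compute a full QR factorization of the product. Write the orthogonal factor as $[Q_1,Q_2]$, where $Q_1$ has $4k_j$ columns. Repeat until $\|Q_2^T\Xi\|_F\le\tau$. When this has been done for all these edges, rotate them and remove the unknowns that belong to the matrices $Q_2$. In \eqref{Split}, $D$ and $J$ hold the couplings within one edge, and $F$ and $E$ hold those between different groups.
\end{itemize}
By induction, only groups in a common box are coupled. Indeed, (a) creates fill only inside boxes, and (b) couples no new groups. Hence $D$ is block diagonal in both steps, and each group is coupled to $O(1)$ others. Zero blocks are never stored or processed. The test in (b) gives $\|E\|+\|F\|\le C\tau$. Also by induction, a box holds $O(n_j)$ unknowns throughout level $j$, where $n_j=\min\{2^j,k_j\}$.

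\medskip\noindent\emph{Step 4: the algorithm does not break down.}
We prove by induction that $X_t$ is nonsingular and
\begin{equation}\label{Inv}
\|X_t^{-1}-Z_t^TA^{-1}Z_t\|\le t\Lambda^8\tau^2 .
\end{equation}
This is clear for $t=0$. Assume it for some $t$. By \eqref{Cond} and $\|A\|\le N$,
\[
\|A^{-1}\|\le N,\qquad \Re A^{-1}=A^{-*}A_0A^{-1}\succeq N^{-3}I .
\]
So \eqref{Inv} gives $\|X_t^{-1}\|\le2N$ and $\Re X_t^{-1}\succeq\frac12N^{-3}I$. These imply $\|X_t\|\le2N^3$ and $\Re X_t\succeq\frac18N^{-5}I$. In particular,
\begin{equation}\label{Lam}
\|X_t^{\pm1}\|\le\Lambda,\qquad \Re X_t^{\pm1}\succeq\Lambda^{-1}I .
\end{equation}
All principal submatrices of $X_t^{\pm1}$, in any real orthonormal basis, therefore have inverses of norm at most $\Lambda$. Hence $\|D^{-1}\|\le\Lambda$ and $\|W\|\le\Lambda^2$.

We next show that each trial in (b) succeeds with probability at least $\frac12$. With $Y=X_t^{-1}$, the identity $YX_t=I$ gives
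\[
(X_t)_{eo}=-Y_{ee}^{-1}\,Y_{eo}\,(X_t)_{oo}.
\]
The cells have already been emptied, so the columns of $Z_t$ that do not belong to $e$ are supported in $e'$. By Step 2 and \eqref{Inv}, $Y_{eo}$ is within $\Lambda^9\tau^2$ of a matrix of rank at most $k_j$. Thus $\Xi$ is within $\Lambda^{11}\tau^2=\tau/\Lambda$ of a real matrix of rank at most $2k_j$.

By \cite[Theorem 10.5]{HMT}, projection onto the span of $k+p$ Gaussian samples, where $k,p\ge2$, leaves an expected Frobenius error of at most
\[
\Big(1+\frac{k}{p-1}\Big)^{1/2}\Big(\sum_{i>k}\sigma_i(\Xi)^2\Big)^{1/2}.
\]
We take $k=p=2k_j$, padding $\Xi$ with zero columns if necessary. Since $\Xi$ has $O(L^2)$ rows, the expected value of $\|Q_2^T\Xi\|_F$ is at most $CL\tau/\Lambda\le\tau/2$. Markov's inequality gives the assertion.

To continue the induction, put $\widetilde E=E-FW$, so that $\|\widetilde E\|\le C\Lambda^2\tau$. We have
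\[
\begin{pmatrix}I&-W\\0&I\end{pmatrix}^{\!T}X_t\begin{pmatrix}I&-W\\0&I\end{pmatrix}
=\begin{pmatrix}D+F&\widetilde E\\\widetilde E^T&X_{t+1}\end{pmatrix}.
\]
The trailing diagonal block of $X_t^{-1}$ is therefore the inverse of
\[
X_{t+1}-\widetilde E^T(D+F)^{-1}\widetilde E .
\]
That block has norm at most $\Lambda$, and the subtracted term has norm at most $C\Lambda^5\tau^2$. By a Neumann series, $X_{t+1}$ is nonsingular, and its inverse differs from that block by at most $C\Lambda^7\tau^2\le\Lambda^8\tau^2$. This proves \eqref{Inv} for $t+1$.

\medskip\noindent\emph{Step 5: the approximate inverse.}
Let $X_s$ be the last matrix, which is empty if we stopped early. Otherwise, let $\widehat X_s^{-1}$ be the operator given by $\Lambda^5$ Richardson steps for $X_s$, with damping $\Lambda^{-3}$ and starting vector zero. By \eqref{Rich} and \eqref{Lam}, $\|I-\widehat X_s^{-1}X_s\|\le e^{-\Lambda/2}$. So $\widehat X_s$ exists and $\|\widehat X_s-X_s\|\le\tau$.

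For $t<s$ define, in the rotated basis of \eqref{Split},
\begin{equation}\label{Fact}
\widehat X_t^{-1}=\begin{pmatrix}I&-W\\0&I\end{pmatrix}
\begin{pmatrix}D^{-1}&0\\0&\widehat X_{t+1}^{-1}\end{pmatrix}
\begin{pmatrix}I&0\\-W^T&I\end{pmatrix}.
\end{equation}
Since $X_{t+1}=X'-J^TW-E^TW-W^TE+W^TFW$, we get
\[
\widehat X_t-X_t=\begin{pmatrix}-F&-E\\-E^T&W^TFW-E^TW-W^TE\end{pmatrix}
+\begin{pmatrix}0&0\\0&\widehat X_{t+1}-X_{t+1}\end{pmatrix}.
\]
The errors thus add without amplification, and $\|\widehat X_0-A\|\le CL\Lambda^4\tau\le\Lambda^{-7}$. Hence $\widetilde B=\widehat X_0^{-1}$ satisfies $\|\widetilde B-A^{-1}\|\le2N^2\Lambda^{-7}\le N^{-1}$.

\medskip\noindent\emph{Step 6: the cost.}
At level $j$, each box needs an expected $O(1)$ products, inversions and QR factorizations of order $O(n_j)$. Each costs $O(n_j^\omega)$ operations \cite{Strassen,DDH}. The inversions need no pivoting, because the real parts are positive definite. Storing or applying the rotations and the factors in \eqref{Fact} costs $O(n_j^2)$ per box. Splitting the sums at $2^j=L$ gives
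\begin{align*}
\sum_jm4^{-j}n_j^\omega&\le m\sum_{2^j\le L}2^{(\omega-2)j}+CmL^{\omega-2}\sum_{i\ge0}4^{-i}(1+i)^\omega=O(mL^{\omega-2}),\\
\sum_jm4^{-j}n_j^2&\le m\log_2L+Cm\sum_{i\ge0}4^{-i}(1+i)^2=O(m\log L).
\end{align*}
Finally, $X_s$ has $O(m4^{-18L}L^4)=O(m\Lambda^{-6}L^4)$ nonzero entries. The $\Lambda^5$ Richardson steps therefore cost $O(m)$.
\end{proof}

\subsection{Cartesian meshes}

In case (S) we use neither compression nor fast matrix multiplication. Inside each unit cube we split the inverse into a short convolution and a nearly band-limited part, in the manner of particle-mesh Ewald summation \cite{PME}. The cubes are then joined by substructuring. Fast evaluation of a discrete solution on the faces alone is a classical device; see \cite{BO}.

\begin{thm}\label{ThmS}
Let the domain and mesh be as in {\rm(S)}. Assume \eqref{Cond} and $L=O(h^{-1/3})$. Then a matrix $\widetilde B$ with $\|\widetilde B-A^{-1}\|\le N^{-1}$ can be set up deterministically, stored and applied at cost $O(m\log L)$.
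\end{thm}
\begin{proof}
Let $\cI$ be the set of nodes interior to the unit cubes, and let $\Gamma$ be the set of the other unknown nodes. With $\Theta=A_{\Gamma\Gamma}-A_{\Gamma\cI}A_{\cI\cI}^{-1}A_{\cI\Gamma}$,
\[
A^{-1}=\begin{pmatrix}A_{\cI\cI}^{-1}&0\\0&0\end{pmatrix}
+\begin{pmatrix}-A_{\cI\cI}^{-1}A_{\cI\Gamma}\\I\end{pmatrix}\Theta^{-1}
\begin{pmatrix}-A_{\Gamma\cI}A_{\cI\cI}^{-1}&I\end{pmatrix}.
\]
Both $A_{\cI\cI}^{-1}$ and $\Theta^{-1}$ have norm at most $N$. It suffices to approximate each of them within $N^{-4}$.

\medskip\noindent\emph{Step 1: the cubes.}
The interior stencil of $A$ has the symbol
\begin{equation}\label{Symbol}
a(\xi)=\Big[(1-\ii)(1-\theta)\sum_{l=1}^d\mu(\xi_l)+(1+\ii)\theta\Big]\prod_{l=1}^d\frac{2+\cos\xi_l}{3},\qquad
\mu(t)=\frac{6(1-\cos t)}{2+\cos t}.
\end{equation}
On $[-\pi,\pi]^d$ we have $|a|\le\sqrt2\Re a\le C$ and $\Re a\ge c|\xi|^2$. So there is a constant $\kappa\in(0,1]$ with $|1-\kappa a|^2\le1-\kappa\Re a$. Put
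\[
\psi_k=\kappa\sum_{i=0}^{k-1}(1-\kappa a)^i .
\]
This is a trigonometric polynomial of degree less than $k$ in each variable, and $|\psi_k|\le k$.

The block of $A_{\cI\cI}$ for one cube is diagonalized by the sine transform. Its eigenvalues are values of $a$ with $\Re a\ge N^{-1}$. At these values, $|\psi_{N^2}-1/a|\le Ne^{-\kappa N/2}\le N^{-5}$. After odd reflection, it therefore suffices to apply the Fourier multiplier $\psi_{N^2}$ on a periodic grid of side $2/h$. By the overlap-save method, this reduces to applying it on periodic grids of side $p=\min\{2/h,4N^2\}$, with each input value used in at most $2^d$ of them.

Let $q$ be the power of two in $[L,2L)$. Choose an integer $s\simeq L^3$, $s\ge q$, so large that $\phi=(1-\kappa a)^s$ satisfies $|\phi|\le N^{-8}$ outside the band $[-\pi/q,\pi/q)^d$. If $p\le 8s$, an ordinary FFT costs $O(p^d\log L)$ and we are done. Otherwise we use the identity
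\[
\psi_{N^2}=\psi_{2s}+\phi\,g\,\phi,\qquad g=\psi_{N^2-2s}.
\]
The multipliers $\psi_{2s}$ and $\phi$ are convolutions of radius at most $2s$. By overlap-save with FFTs of side $O(s)$, they cost $O(p^d\log L)$.

To treat $g$, let $R_q$ multiply the values on $q\mathbb{Z}^d$ by $q^d$ and set all others to zero. Then $\|R_q\|=q^d$, and on the Fourier side $R_q$ sums over all frequencies congruent modulo $2\pi/q$. Let $g_q$ be the $2\pi/q$-periodic function that agrees with $g$ on the band, and let $\chi$ be the indicator function of the band. As operators, $\chi g_qR_q\chi=\chi g$. Writing $\phi=\chi\phi+(1-\chi)\phi$ and using $|\phi|\le1$, we obtain
\[
\|\phi g_qR_q\phi-\phi g\phi\|\le Cq^dN^2N^{-8}.
\]
On functions supported in $q\mathbb{Z}^d$, the multiplier $g_q$ is a cyclic convolution of side $p/q$. It costs $O((p/q)^d\log p)=O(p^d)$, since $\log p=O(L)$.

The total error is at most $N^{-5}+Cq^dN^{-6}\le N^{-4}$. The required values of the symbols are computed by repeated squaring within the same cost. So $A_{\cI\cI}^{-1}$ is handled in $O(m\log L)$ operations.

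\medskip\noindent\emph{Step 2: multiplication by $\Theta$.}
In each cube, $A_{\cI\Gamma}v$ is a sum of $2d$ vectors, each supported on the layer of nodes next to one face. Only the values of $A_{\cI\cI}^{-1}A_{\cI\Gamma}v$ on these layers are needed.

Express the data on each layer in its $(d-1)$-dimensional sine basis. The block of $A_{\cI\cI}^{-1}$ between two equal or parallel layers is then diagonal, and it can be precomputed in $O(h^{-d})$ operations. The block between two perpendicular layers decouples over the $O(h^{2-d})$ common frequencies. By \eqref{Symbol}, each part is, up to diagonal scalings, a matrix of order less than $1/h$ with entries
\[
\frac{1}{b_1\big(\mu(\pi hk)+\mu(\pi hl)\big)+b_2},
\]
where $b_1,b_2$ do not depend on $k,l$. This is a Cauchy matrix, or a matrix of rank one if $\theta=1$. A Cauchy matrix of order $n$ can be applied exactly in $O(n\log^2n)$ operations \cite{Gera}. Hence $\Theta$ can be applied in $O(h^{1-d}\log^2(2/h))$ operations. The same holds for the Schur complement $\Theta_0$ of $A_0$ on $\Gamma$.

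\medskip\noindent\emph{Step 3: inversion of $\Theta$.}
The number $v^*\Theta_0v$ is the least value of $\|u\|_{A_0}^2$ over all extensions $u$ of $v$. The inverse inequality gives $A_0\succeq ch^{2-d}K$. With the Friedrichs and trace inequalities, this yields $chI\preceq\Theta_0\preceq CI$. Chebyshev approximation therefore provides a polynomial $Q$ in $\Theta_0$, of degree $O(h^{-1/2})$, with
\[
\tfrac12\Theta_0^{-1}\preceq Q\preceq\tfrac32\Theta_0^{-1}.
\]

Let $u$ be the extension of $v$ with $(Au)_\cI=0$. Then
\[
\Re(v^*\Theta v)=\|u\|_{A_0}^2\ge\|v\|_{\Theta_0}^2 .
\]
Testing $Au$ with the minimal extension of $w$ gives $|w^*\Theta v|\le\sqrt2\|w\|_{\Theta_0}\|u\|_{A_0}$. The choice $w=v$ shows that $\|u\|_{A_0}\le\sqrt2\|v\|_{\Theta_0}$. Hence $|w^*\Theta v|\le2\|w\|_{\Theta_0}\|v\|_{\Theta_0}$.

By \eqref{Rich}, the damped Richardson iteration for $\Theta$, preconditioned by $Q$, contracts by a fixed factor. Since also $\Theta_0\succeq N^{-1}I$, it approximates $\Theta^{-1}$ within $N^{-4}$ in the spectral norm after $O(L)$ steps. The cost is
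\[
O\big(Lh^{-1/2}h^{1-d}\log^2(2/h)\big)=O\big(mh^{1/6}\log^2(2/h)\big)=O(m).\qedhere
\]
\end{proof}

\subsection{Removal of the dependence on the mesh size}\label{Sec34}

For fixed $\beta$, a direct use of the last two theorems for $G$ would need $N\ge ch^{-2}$. We avoid this by increasing the shift and correcting on a much coarser, unrelated mesh. The argument is modelled on the two-grid and auxiliary space methods of Xu \cite{Xu92,Xu96}.

Let $V$ be the space of functions in $H^1(\Omega)$ that vanish on $\partial\Omega_1$. Fix a simplicial triangulation of $\Omega$ that resolves $\partial\Omega_1$. Let $V_0\subset V_1\subset\cdots\subset V$ be the piecewise linear spaces on its uniform refinements. We use two known results.

First, there is $\nu\in(0,\frac12)$ with the following property. If $\varphi\in L^2(\Omega)$ and $z\in V$ solves $(\nabla z,\nabla v)=(\varphi,v)$ for all $v\in V$, then
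\begin{equation}\label{Reg}
\|z\|_{H^{1+\nu}}\le C\|\varphi\|_{L^2}^\nu\|\nabla z\|_{L^2}^{1-\nu}.
\end{equation}
This is the shift theorem for mixed boundary conditions \cite{Jochmann,HMW}, combined with the interpolation inequality between $V'$ and $L^2(\Omega)$. Second, by \cite{BY},
\begin{equation}\label{BPX}
\|\nabla v\|_{L^2}^2\simeq\min\Big\{\sum_{j=0}^\ell4^j\|v_j\|_{L^2}^2:\ v=\sum_{j=0}^\ell v_j,\ v_j\in V_j\Big\}\qquad(v\in V_\ell),
\end{equation}
uniformly in $\ell$.

\begin{thm}\label{ThmPair}
Let $\beta>0$ and $0<\eps\le1/10$, and assume {\rm(U)} or {\rm(S)}. Then a complex symmetric $B$ and a real symmetric $B_0$ satisfying \eqref{Pair} can be set up, stored and applied at the costs stated in Theorem {\rm\ref{Main}(ii)} and {\rm(iii)}.
\end{thm}
\begin{proof}
Let $n\simeq\eps^{-1/\nu}$ be a sufficiently large power of two, and put
\[
N=n^5,\qquad \sigma=n^{-4}h^{-2}.
\]
Then $L=O(\log(1/\eps))$, so the costs in Theorems \ref{ThmU} and \ref{ThmS} are the required ones. It suffices to reach errors $O(n^{-\nu})$ in \eqref{Pair}.

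Symmetry can be imposed at the end. Each of our operators is applied by a fixed sequence of additions and multiplications by stored numbers. Reversing that sequence applies the transpose at the same order of cost. Replacing $B$ by $(B+B^T)/2$ does not increase $\|H^{1/2}(B-G^{-1})H^{1/2}\|$. This number is within a factor $\sqrt2$ of $\|I-BG\|_H$, because the singular values of $H^{-1/2}GH^{-1/2}$ lie in $[2^{-1/2},1]$. Likewise, taking the real symmetric part of $B_0$ does not increase $\|I-B_0M\|_M$.

\medskip\noindent\emph{Step 1: the direct cases.}
For $\gamma>0$, the matrix $G_\gamma=K+\ii\gamma M$ is a multiple of \eqref{DefA} with $\theta=\gamma h^2/(1+\gamma h^2)$. The matrix $A_0$ is then a multiple of $H_\gamma=K+\gamma M$. By Theorem \ref{ThmMK}, $A_0\succeq c\max\{h^2,\theta\}I$. Hence \eqref{Cond} holds if $\gamma\ge\sigma$, if $\sigma\le1$, or if $\theta=1$. In these cases Theorems \ref{ThmU} and \ref{ThmS} give
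\[
\|I-\widetilde BA\|_{A_0}\le\sqrt2\,\|A_0\|\,\|\widetilde B-A^{-1}\|\le C/N .
\]
This provides $B_0$. It also provides $B$ unless $\alpha<\sigma$ and $\sigma>1$, which we assume from now on. For that remaining case it provides a matrix $B_\sigma$ with $\|I-B_\sigma G_\sigma\|_{H_\sigma}\le C/N$.

\medskip\noindent\emph{Step 2: the coarse space.}
On $V$ put
\[
g(u,v)=(\nabla u,\nabla v)+\ii\alpha(u,v),\qquad \|v\|_H^2=\|\nabla v\|_{L^2}^2+\alpha\|v\|_{L^2}^2 .
\]
Then $|g(u,v)|\le\|u\|_H\|v\|_H$ and $|g(v,v)|\ge2^{-1/2}\|v\|_H^2$. Since $nh<1$, we can choose $\ell\ge1$ with $2^{-\ell}\le nh<2^{1-\ell}$. Then
\[
\dim V_\ell=O(m/n^d),\qquad 4^\ell>\alpha,\qquad 2^{-\ell}\sqrt\sigma\le n^{-1}.
\]
Let $G_c$ be the matrix of $g$ on $V_\ell$. Let $I_h$ be nodal interpolation into the ${\bf Q}_1$ space, and let $P$ be its matrix on $V_\ell$. The matrix $P$ is formed and applied in $O(m)$ operations.

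For $v\in V_\ell$, the function $v-I_hv$ vanishes on every fine element contained in one coarse simplex. Each coarse simplex meets $O(n^{d-1})$ of the other fine elements $T$, and on them $|\nabla(v-I_hv)|\le C\|\nabla v\|_{L^\infty(T)}$. Hence
\[
\|\nabla(v-I_hv)\|_{L^2}\le Cn^{-1/2}\|\nabla v\|_{L^2},\qquad \|v-I_hv\|_{L^2}\le Ch\|\nabla v\|_{L^2}.
\]
Since $h\sqrt\alpha\le n^{-2}$, it follows that
\begin{equation}\label{Interp}
\|v-I_hv\|_H\le Cn^{-1/2}\|v\|_H\qquad(v\in V_\ell).
\end{equation}

\medskip\noindent\emph{Step 3: the two-level estimate.}
We claim that
\begin{equation}\label{TwoLevel}
\|(I-PG_c^{-1}P^TG)(I-G_\sigma^{-1}G)\|_H\le Cn^{-\nu}.
\end{equation}
Let $\|u\|_H=1$, $u_1=G_\sigma^{-1}Gu$ and $e=u-u_1$. Testing $G_\sigma u_1=Gu$ with $u_1$ gives $\|u_1\|_{H_\sigma}\le\sqrt2$. Thus $\|e\|_H\le3$. Moreover,
\[
Ke=M\varphi,\qquad \varphi=\ii\sigma u_1-\ii\alpha u,\qquad \|\varphi\|_{L^2}\le3\sqrt\sigma .
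\]
So $e$ is the Galerkin approximation of the function $z$ in \eqref{Reg} for this $\varphi$.

Let $\Pi_h$ and $\Pi_\ell$ be Scott--Zhang operators \cite{ScottZhang} onto the fine and the coarse space. Then
\[
\|\nabla z\|_{L^2}^2=(\varphi,z-\Pi_hz)+(\nabla e,\nabla\Pi_hz)\le C(h\sqrt\sigma+1)\|\nabla z\|_{L^2}.
\]
Hence $\|\nabla z\|_{L^2}\le C$, and \eqref{Reg} gives $\|z\|_{H^{1+\nu}}\le C\sigma^{\nu/2}$. By C\'ea's lemma, $\|\nabla(z-e)\|_{L^2}\le C(h\sqrt\sigma)^\nu$. For $w=\Pi_\ell e$ we therefore have
\begin{align*}
\|\nabla(e-w)\|_{L^2}&\le C\|\nabla(e-z)\|_{L^2}+\|\nabla(z-\Pi_\ell z)\|_{L^2}\le C(2^{-\ell}\sqrt\sigma)^\nu,\\
\sqrt\alpha\,\|e-w\|_{L^2}&\le C2^{-\ell}\sqrt\sigma\,\|\nabla e\|_{L^2}.
\end{align*}
Thus $\|e-w\|_H\le Cn^{-\nu}$.

The function $e_c=G_c^{-1}P^TGe$ satisfies $g(e_c,v)=g(e,I_hv)$ for all $v\in V_\ell$. Consequently,
\[
g(e_c-w,v)=g(e-w,v)+g(e,I_hv-v).
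\]
Taking $v=e_c-w$ and using \eqref{Interp} gives $\|e_c-w\|_H\le Cn^{-\nu}$. One more use of \eqref{Interp} gives $\|e-I_he_c\|_H\le Cn^{-\nu}$, which is \eqref{TwoLevel}.

\medskip\noindent\emph{Step 4: the coarse solver.}
We use a multilevel preconditioner that is robust in $\alpha$. Such preconditioners are known \cite{BPV}, and the following short derivation suffices. Let $j_0\le\ell$ be the least nonnegative integer with $4^{j_0}\ge\alpha$. Then
\begin{equation}\label{BPX2}
\|v\|_H^2\simeq\min\Big\{\sum_{j=j_0}^\ell4^j\|v_j\|_{L^2}^2:\ v=\sum_{j=j_0}^\ell v_j,\ v_j\in V_j\Big\}\qquad(v\in V_\ell).
\end{equation}
Indeed, the upper bound for $\|v\|_H^2$ follows from \eqref{BPX} and $\alpha\|v\|_{L^2}^2\le\frac43\sum_j4^j\|v_j\|_{L^2}^2$. For the converse, take a minimizer in \eqref{BPX} and merge its terms with $j\le j_0$ into $v'=v-\sum_{j>j_0}v_j$. Then
\[
4^{j_0}\|v'\|_{L^2}^2\le 2\cdot4^{j_0}\|v\|_{L^2}^2+C\|\nabla v\|_{L^2}^2\le C\|v\|_H^2,
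\]
because $4^{j_0}\le\max\{1,4\alpha\}$.

Let $P_j$ be the matrix of the inclusion $V_j\subset V_\ell$, and put $Q=\sum_{j=j_0}^\ell2^{(d-2)j}P_jP_j^T$. This matrix is applied recursively in $O(\dim V_\ell)$ operations, and \eqref{BPX2} says that $\|v\|_{Q^{-1}}\simeq\|v\|_H$. Apply \eqref{Rich} with $X=(1-\ii)G_c$. After $O(\log n)$ steps we obtain an operator $B_c$ with $\|I-B_cG_c\|_H\le1/n$ on $V_\ell$. Its cost is $O(mn^{-d}\log n)=O(m)$.

Finally, put $B=B_\sigma+PB_cP^T(I-GB_\sigma)$. Then
\[
I-BG=(I-PB_cP^TG)(I-B_\sigma G).
\]
The maps $P$ and $G_c^{-1}P^TG$ are bounded in the $H$-norm by \eqref{Interp}, and $\|G_\sigma^{-1}Gu\|_{H_\sigma}\le\sqrt2\|u\|_H$. So the two factors in \eqref{TwoLevel} are bounded, and the inexact solves change each of them by $O(1/n)$. Therefore $\|I-BG\|_H\le Cn^{-\nu}$.
\end{proof}

\section{Comparison of costs}\label{Sec4}

Table \ref{Tb1} lists the proved bounds in case (U). In its first three rows the sub-systems are solved by nested dissection.

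\begin{table}[ht]
\centering
\caption{Eigenvalue bounds and orders of cost on quasi-uniform planar meshes. The set-up cost of $\cP_\eps$ is an expected value.}\label{Tb1}
\medskip\small
\begin{tabular}{|l|c|c|c|}
\hline
Preconditioner&Eigenvalues&Set-up&Application\\ \hline
$\cP_{MS}$ \cite{MS}&$\{1\}\cup[2\beta+ch^4,2\beta+C]$&$m^{\omega/2}$&$m\log m$\\
$\cP_{PW}$, $\cP_{PRESB}$ \cite{PW,AFN}&$[\frac12,1]$&$m^{\omega/2}$&$m\log m$\\
Complex factorization \cite{Choi}&$\{1\}$&$m^{\omega/2}$&$m\log m$\\
Iterated multigrid \cite{SZ,Zulehner}&$|\mu-1|\le\eps$&$m$&$m\log(1/\eps)$\\ \hline
$\cP_\eps$&$|\mu-1|\le\eps$&$m\log^{\omega-2}(1/\eps)$&$m\log\log(1/\eps)$\\ \hline
\end{tabular}
\end{table}

As an example, take $\eps=h^p$ with any fixed $p>0$ and small $h$. The spectrum then contracts to $1$ as the mesh is refined, uniformly in $\beta$. One application of $\cP_\eps^{-1}$ costs $O(m\log\log m)$, while every other row of the table gives $O(m\log m)$. With the set-up included, the system is solved to relative accuracy $h^p$ in an expected $O(m\log^{0.38}m)$ operations in case (U), using $\omega=2.38$. In case (S), which includes three-dimensional domains, the total is $O(m\log\log m)$.

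The gain over multigrid lies in the dependence on $\eps$; for fixed $\eps$, both costs are $O(m)$. In case (U) with $\omega=3$, the set-up has the order of one multigrid solve, so the gain appears only for repeated right-hand sides. Our bounds concern the algebraic error for arbitrary data, rather than the discretization accuracy that full multigrid aims at. The constants in the proofs are large and have not been optimized. We have neither analysed rounding errors nor run numerical experiments, and we make no claim about running times at practical tolerances.

\section{Conclusion}\label{Sec5}

For the distributed Poisson control problem, the interval \eqref{MSbound} of \cite{MS} and the parameter-robust interval $[\frac12,1]$ can be replaced by a cluster of any radius $\eps\le1/10$ about $1$. The application cost is $O(m\log\log(1/\eps))$, uniformly in $h$ and $\beta$. We proved this for shape-regular quasi-uniform meshes of Lipschitz polygons, and for the Cartesian meshes of case (S) in two and three dimensions when $\log(1/\eps)=O(h^{-1/3})$. Unstructured meshes in three dimensions are not covered, and we do not know whether the doubly logarithmic factor is necessary.

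\end{document}
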